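# Which Is More Informative, Homophily or Heterophily? A Bayesian Comparison on Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of graph neural networks often treat a homophilic and a heterophilic graph as equally informative when they have the same degree and signal-to-noise ratio. We ask whether this is true in the contextual stochastic block model with arbitrary node attributes, measuring information by the Bayes cross-entropy of the labels. In general it is false, but the class sizes often decide the winner for all attribute distributions at once. On sparse graphs with two equal classes, homophily is never worse to leading order, and it is strictly better exactly when the attributes are not mirror-symmetric. If the smaller class holds at most one third of the nodes, heterophily always wins, and one third is sharp. With three or more equal classes, heterophily is at least as informative at every graph size and every edge density up to 1/2. Finally, for any class sizes, the weak recovery threshold of the heterophilic block model is strictly below that of its homophilic counterpart, unless both equal the Kesten–Stigum bound.

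## 1 Introduction

Node classification combines the attributes of a node with evidence from its neighbors. In a homophilic network, neighbors tend to share a label. In a heterophilic network they tend to differ. The contextual stochastic block model (CSBM) [2] covers both cases and is a standard tool for studying graph neural networks (GNNs) on them [1, 3, 4, 5].

Wei, Yin, Jia, Benson and Li [1] derive a ReLU propagation rule for the two-class CSBM with arbitrary attribute distributions and with edge probabilities $p$ within and $q$ across classes. Their measure of structural information, $(p-q)^2/(p+q)$, does not change when $p$ and $q$ are exchanged. Their activation only changes sign, and their accuracy curves before and after the exchange agree [1, App. H.1.2]. However, the Gaussian and Laplace attributes in their analysis and experiments make the two classes mirror images of each other.

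Does the symmetry belong to the model, or only to those attributes? If it fails, does one side always win? We compare the two graphs through the conditional entropy of the labels, which is the Bayes test cross-entropy summed over all training set sizes. Informally, the answers are as follows.

- In the two-class model of [1], at bounded degree, homophily wins for every attribute distribution that is not mirror-symmetric, and ties otherwise (Thm. 2). No other class sizes always favor homophily (Thm. 1).
- With two unequal classes, heterophily wins for all attributes and all signal strengths if and only if the smaller class has mass at most 1/3 (Thm. 2).
- If no class has mass above 1/3, the comparison in favor of heterophily is an exact inequality at every graph size (Thm. 3).
- Without attributes, heterophily never needs a higher degree for weak recovery. It needs a strictly lower one whenever either model beats the Kesten–Stigum (KS) bound (Thm. 4).

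The orderings concern cross-entropy and weak recovery. Classification accuracy need not follow them (Sec. 5).

### 1.1 More Related Works

Chien et al. [3] use the symmetry between the two signs to design a Gaussian CSBM benchmark. Ma et al. [4] show that heterophily need not hurt graph convolution. For two equal classes without attributes and with diverging degree, the mutual information depends only on the signal-to-noise ratio [6].

At bounded degree, the two signs have mostly been studied separately. Coja-Oghlan et al. [7] give variational formulas for the mutual information and the threshold under heterophily. Their convexity condition fails under homophily [8, 9, 12]. For two equal classes with symmetric side information, Yu and Polyanskiy [10] prove uniqueness of the belief propagation fixed point. The tie in Theorem 2 follows from their result.

The KS bound is the threshold for both signs with two equal classes [16], and with three or four at large degree [11]. A recent preprint covers three classes at all degrees above one [17]. Recovery below the KS bound is possible in some regimes with four or more classes [13, 14]. These bounds and the cavity predictions of [15] suggest that heterophily is easier. We know of no earlier general comparison of the two thresholds or the two entropies. Theorem 4 also makes the formula of [7] a lower bound on the homophilic threshold.

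The proofs use several existing tools: positivity of the terms of an entropy series [7, 8, 18], decoupling by revealing a few labels [7, 19], tensorization of "more capable" channels [20], Sly's expansion near the trivial fixed point [21], and a subadditivity bound from [22]. We apply them along a path that exchanges homophilic edges for heterophilic ones. The even terms cancel along this path, so neither entropy has to be computed.

## 2 Preliminaries

**CSBM with a sign.** The labels $Y=(Y_1,\dots,Y_n)$ are i.i.d. from a distribution $\pi$ with full support on $K\ge2$ classes. Given $Y$, the attributes $X_v\sim\mathbb P_{Y_v}$ are independent, and the laws $\mathbb P_y$ are arbitrary. Put
$$\chi(y,y')=\frac{1\{y=y'\}}{\pi_y}-1,\qquad R=\max|\chi|=\frac1{\min_y\pi_y}-1 .$$
Fix $0<\lambda\le1/R$ and $0<d\le n/2$. Given $Y$, and independently of $X$, the graph $G^\pm$ contains each pair $uv$ independently with probability
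$$\frac dn\big(1\pm\lambda\chi(Y_u,Y_v)\big).$$
Thus $G^+$ is homophilic and $G^-$ is heterophilic. All classes have the same expected degree in both graphs, and both have signal-to-noise ratio $d\lambda^2$.

For two equal classes, changing the sign exchanges $p$ and $q$, and $(p-q)^2/(p+q)=2d\lambda^2/n$. For $K$ equal classes these are the usual symmetric block models. A homophilic graph with $\lambda>1/R$ has no heterophilic counterpart and is outside the comparison.

**Bayes loss.** All logarithms are natural. The chain rule gives
$$H(Y\mid X,G)=\sum_{j=0}^{n-1}H(Y_{j+1}\mid X,G,Y_1,\dots,Y_j).$$
The $j$-th term is the least test cross-entropy attainable with $j$ training labels. We study
$$\Delta_n=H(Y\mid X,G^+)-H(Y\mid X,G^-).$$
A negative value favors homophily, and a positive value favors heterophily. In asymptotic statements, $\pi,\lambda,d$ and the laws $\mathbb P_y$ are fixed, and $\Theta(n)$ denotes a positive quantity.

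**Posterior laws.** Let $\xi(y)=\big((1\{y=j\}-\pi_j)/\sqrt{\pi_j}\big)_{j\le K}$, so that $\langle\xi(y),\xi(y')\rangle=\chi(y,y')$. We represent a distribution $\mu$ on the classes by the point $m=\sum_y\mu_y\xi(y)$ of the simplex $\Sigma=\mathrm{conv}\{\xi(y)\}$. Then
$$\mu_y=\pi_y(1+\langle\xi(y),m\rangle),\qquad \|m\|^2=\sum_y\pi_y\langle\xi(y),m\rangle^2 .$$
Let $\mathcal P$ be the weakly compact set of mean-zero laws on $\Sigma$. The attributes define $\nu_X\in\mathcal P$, the law of $\mathbb E[\xi(Y_1)\mid X_1]$. Every $\nu\in\mathcal P$ arises in this way: draw $X_1=m\sim\nu$ and then $Y_1\sim\mu$.

Uninformative attributes give $\delta_0$. *Perfect* attributes, which determine the label, give the law $\nu_*$ of $\xi(Y_1)$. A law is *symmetric* if it is invariant under $m\mapsto-m$. For two equal classes, the attributes are *mirror-symmetric* if $\nu_X$ is symmetric.

**Weak recovery.** Without attributes, define
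$$O_n^\pm(d)=\mathbb E\big(\mathbb E[\chi(Y_1,Y_2)\mid G^\pm]\big)^2,\qquad d_*^\pm=\sup\{d\ge0:O_n^\pm(d)\to0\}.$$
This is the usual information-theoretic threshold. Indeed, any set $U$ chosen from the graph satisfies $\mathbb E\|\frac1n\sum_{u\in U}\xi(Y_u)\|^2\le\sqrt{O_n}+R/n$. Conversely, a posterior sample $\sigma$ has overlap $\mathbb E\|\frac1n\sum_u\xi(Y_u)\otimes\xi(\sigma_u)\|^2=O_n+O(1/n)$. Weak recovery is possible when $d\lambda^2>1$ [13], which gives the KS bound $d_*^\pm\le\lambda^{-2}$.

## 3 Bayesian Inference and the Sign of an Edge

We first note that the sign is invisible to linear least squares.

**Remark 1 (Linear propagation).** Locally, both graphs are Poisson($d$) trees whose shape is independent of the labels. Labels pass along an edge through the matrix $\pm\lambda I+(1\mp\lambda)\mathbf 1\pi^\top$. Let $Z_u$ be any centered, square-integrable transformation of $X_u$, and let $o$ be the root. Given the tree, the covariance of $Z_u$ and $Z_v$ depends on the sign only through $(\pm1)^{\mathrm{dist}(u,v)}$. The covariance of $\xi(Y_o)$ and $Z_u$ depends on it only through $(\pm1)^{\mathrm{dist}(o,u)}$. Multiplying $Z_u$ by $(-1)^{\mathrm{dist}(o,u)}$ therefore turns any local linear filter for one sign into a filter for the other with the same squared error.

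The posterior does depend on the sign. For $|x|\le1$ let
$$f(x)=(1+x)\log(1+x)-x=\sum_{k\ge2}\frac{(-x)^k}{k(k-1)},\qquad \frac{x^2}3\le f(x)\le x^2 .$$
For a law $\nu$ on $\Sigma$, define
$$J_\pm(\nu)=\iint f(\pm\lambda\langle m,m'\rangle)\,d\nu\,d\nu,\qquad \Gamma=J_--J_+,\qquad \gamma(\nu)=\Gamma(\nu_*)-\Gamma(\nu).$$

**Proposition 1 (A single edge).** *For two adjacent nodes, the entropy of their labels given their two attributes is $2H(Y_1\mid X_1)-J_\pm(\nu_*)+J_\pm(\nu_X)$. The homophilic value minus the heterophilic value is therefore $\gamma(\nu_X)$. Moreover,*
$$\Gamma(\nu)=\sum_{k=3,5,\dots}w_k\Big\|\int m^{\otimes k}d\nu\Big\|^2,\qquad w_k=\frac{2\lambda^k}{k(k-1)} .\tag{1}$$
*Hence $\Gamma\ge0$, and $\nu\in\mathcal P$ has $\Gamma(\nu)=0$ exactly when it is symmetric.*

So $\Gamma$ measures skewness. Skewness of the labels favors heterophily, while skewness of the posterior beliefs favors homophily.

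## 4 Main Results on Homophily versus Heterophily

On a whole graph, the beliefs also depend on the other edges. To describe them, fix $a,b\ge0$ and a law $\nu$ on $\Sigma$. With $m\sim\nu$, put
$$\rho=a\,\mathrm{Law}(\lambda m)+b\,\mathrm{Law}(-\lambda m).$$
Draw a label $y\sim\pi$. Observe an attribute from $\mathbb P_y$ and an independent Poisson process of intensity $(1+\langle\xi(y),x\rangle)\rho(dx)$. Let $\mathrm{BP}_{a,b}(\nu)$ be the law of the posterior mean of $\xi(y)$.

This is belief propagation at a node with, on average, $a$ homophilic and $b$ heterophilic edges. Write $\mathrm{Fix}(a,b)$ for its fixed points in $\mathcal P$, and let $\mathrm{Fix}_d=\bigcup_{a+b=d}\mathrm{Fix}(a,b)$.

**Lemma 1.** *The set $\mathrm{Fix}_d$ is nonempty and compact, and each of its elements satisfies $\nu\ge e^{-d}\nu_X$ as measures. Every limit point of $2\Delta_n/(dn)$ lies between $\min_{\mathrm{Fix}_d}\gamma$ and $\max_{\mathrm{Fix}_d}\gamma$.*

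The lemma does not require a unique fixed point. It reduces comparisons over all attributes to a single edge.

**Theorem 1 (Single-edge criterion).** *Fix $\pi$ and $\lambda$.*

- ***I. Heterophily:*** *$\Delta_n\ge-o(n)$ for all attributes and all $d$ if and only if $\gamma\ge0$ on $\mathcal P$.*
- ***II. Homophily:*** *$\Delta_n\le o(n)$ for all attributes and all $d$ if and only if $\pi=(\frac12,\frac12)$.*

**Theorem 2 (Two classes).** *Let $K=2$, and let $\alpha$ be the mass of the smaller class.*

- ***I. Equal classes:*** *Let $\alpha=1/2$. For every $d$ and $\lambda$, $\Delta_n=o(n)$ if the attributes are mirror-symmetric, and $\Delta_n=-\Theta(n)$ otherwise.*
- ***II. Mild imbalance:*** *Let $1/3<\alpha<1/2$. For all sufficiently small $\lambda$, and then all sufficiently small $d$, some attributes give $\Delta_n=\Theta(n)$ and others give $\Delta_n=-\Theta(n)$.*
- ***III. Strong imbalance:*** *Let $\alpha\le1/3$. For every $d$ and $\lambda$, $\Delta_n=\Theta(n)$ unless the attributes are perfect.*

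Mirror symmetry is a special property. A Bernoulli attribute with distinct class means $s$ and $t$, such as the presence of a word, has it only when $s+t=1$.

**Theorem 3 (Three or more classes).** *Suppose $\max_y\pi_y\le1/3$. Then, for every $n$, every $d\le n/2$, every $\lambda$ and all attributes,*
$$H(Y\mid X,G^-)\le H(Y\mid X,G^+).$$
*For fixed $d$, $\Delta_n=\Theta(n)$ unless the attributes are perfect.*

The displayed inequality only uses that $X$ is independent of the graph given $Y$. It therefore also covers dependent attributes and any fixed set of training labels.

The proof also gives $|\Delta_n|\le nd(\lambda R)^3$ for every $\pi$. The gap per node thus vanishes as $d\to\infty$ with $d\lambda^2$ fixed, in agreement with [6].

For the weak recovery threshold, the ordering is the same for all class sizes.

**Theorem 4 (Weak recovery).** *For every $\pi$ and $\lambda$, we have $d_*^-\le d_*^+$. If $d_*^-<\lambda^{-2}$, then $d_*^-<d_*^+$.*

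Hence the two thresholds agree only if both equal $\lambda^{-2}$. In every other case there is an interval of degrees on which the heterophilic labels can be weakly recovered and the homophilic labels cannot, by any algorithm.

## 5 Worked Examples

**Two equal classes.** Let $\lambda=1$. Suppose a word appears in half of the nodes of one class and never in the other class. For two adjacent nodes, the remaining label entropy is $\frac58h(\frac15)\approx0.313$ under homophily, where $h$ is the binary entropy. Under heterophily it is $\frac12\log2\approx0.347$.

**Three equal classes.** Let $\lambda=1/2$, with no attributes. One homophilic edge removes $J_+(\nu_*)=\frac13\log2\approx0.231$ nats. One heterophilic edge removes $J_-(\nu_*)=\log\frac32\approx0.405$ nats.

**Accuracy can go the other way.** Take two equal classes $\pm1$ and $\lambda=1/2$. Let $T=\mathbb E[Y_v\mid X_v]$ take the values $1,\frac14,-\frac12$ with probabilities $\frac16,\frac13,\frac12$. Given its own attribute and that of one neighbor, a node has Bayes accuracy $\frac12+\frac12\mathbb E|T\pm\lambda T'|$, where $T'$ is an independent copy of $T$. A homophilic neighbor adds nothing to the accuracy, while a heterophilic neighbor adds $1/72$. The entropy in Proposition 1 nevertheless favors homophily.

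## 6 Conclusion

The symmetry between homophily and heterophily in the CSBM holds for local linear least squares, and for two equal classes with mirror-symmetric attributes. In general, the Bayes cross-entropies differ by a balance between the skewness of the labels and the skewness of the beliefs. Homophily prevails with two equal classes. Heterophily prevails with three or more equal classes, or with two classes in a ratio of at least 2:1. For the remaining class distributions, Theorem 1 gives a criterion that we have not solved in closed form.

## A Preliminaries

### A.1 Notations

We write $\nu(\psi)=\int\psi\,d\nu$ and $\chi_{uv}=\chi(Y_u,Y_v)$. Constants $C$ may depend on $\pi$, $\lambda$ and an upper bound on the degrees. For $Z=\xi(Y_u)$ or $Z=\chi_{uv}$, Pinsker's inequality gives
$$\mathbb E\big\|\mathbb E[Z\mid U,V]-\mathbb E[Z\mid U]\big\|^2\le C\,I(Z;V\mid U).\tag{2}$$

### A.2 The Information in One Edge Indicator

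For $0<r\le1/2$ and $|x|\le1$, let
$$F_r(x)=\mathrm{KL}\big(\mathrm{Ber}(r(1+x))\,\|\,\mathrm{Ber}(r)\big)=rf(x)+(1-r)f\Big(\frac{-rx}{1-r}\Big).$$
Then $0\le F_r\le2r$, and $\partial_rF_r=f+O(r)$ uniformly as $r\to0$. The series for $f$ gives
$$F_r(-\lambda x)-F_r(\lambda x)=r\sum_{k=3,5,\dots}\Big[1-\Big(\frac r{1-r}\Big)^{k-1}\Big]w_kx^k,\qquad|x|\le R.\tag{3}$$
All coefficients in (3) are nonnegative.

Suppose an indicator $A$ satisfies $\mathbb P(A=1\mid Y,U)=r(1\pm\lambda\chi_{uv})$. Taking $\mathrm{Ber}(r)$ as the reference law in the definition of mutual information,
$$I(Y;A\mid U)=\mathbb EF_r(\pm\lambda\chi_{uv})-\mathbb EF_r\big(\pm\lambda\,\mathbb E[\chi_{uv}\mid U]\big)\le2r.\tag{4}$$

### A.3 An Inequality for Odd Powers

The constant 1/3 comes from the following lemma.

**Lemma A.1.** *Let $k\ge3$ be odd, and let $s_k(x)=(x^k+1)/(x+1)$.*

*(i) If $B\ge2$, then $s_k(B)\ge k$, and $x^k<-1+(x+1)s_k(B)$ for $-1<x<B$.*

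*(ii) If a bounded random variable $Z$ takes values in $\{-1\}\cup[2,\infty)$, then $(\mathbb EZ)^k\le\mathbb EZ^k$. The inequality is strict if $0<\mathbb P(Z=-1)<1$.*

*Proof.* The number $s_k(x)$ is the average of $ku^{k-1}$ over $[-1,x]$. Hence $s_k<k$ on $(-1,1]$, and $s_k$ is strictly increasing on $[1,\infty)$. Since $s_k(2)=(2^k+1)/3\ge k$, part (i) follows.

For (ii), let $w=\mathbb P(Z\ne-1)$. The case $w=0$ is trivial. Otherwise put $B=\mathbb E[Z\mid Z\ne-1]\ge2$. By (i), and then by convexity on $[2,\infty)$,
$$(\mathbb EZ)^k\le wB^k-(1-w)\le\mathbb EZ^k .$$
The first inequality is strict when $w<1$. ∎

## B Proof of Proposition 1

Given the edge, the two labels have density $1\pm\lambda\chi$ relative to $\pi\otimes\pi$. Their marginals are $\pi$, and $I(Y_1;Y_2)=J_\pm(\nu_*)$.

Let $m,m'$ be the posterior means from the two attributes separately. The attributes have density $1\pm\lambda\langle m,m'\rangle$ relative to the product of their marginals, so $I(X_1;X_2)=J_\pm(\nu_X)$. Conditional independence gives
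$$I(Y_1,Y_2;X_1,X_2)=2I(Y_1;X_1)-I(X_1;X_2).$$
Subtracting this from $H(Y_1,Y_2)=2H(\pi)-J_\pm(\nu_*)$ proves the entropy formula.

Equation (1) follows from $f(-\lambda x)-f(\lambda x)=\sum_{k=3,5,\dots}w_kx^k$ and $\langle m,m'\rangle^k=\langle m^{\otimes k},m'^{\otimes k}\rangle$. Finally, a compactly supported law is symmetric exactly when all its odd moments vanish. ∎

## C Proof of Lemma 1

### C.1 The Operator BP

Let $\psi$ be Lipschitz on $\Sigma$. For $z\in[0,\infty)^K$ put
$$\Psi(z)=\|z\|_1\,\psi\Big(\sum_yz_y\xi(y)/\|z\|_1\Big),\qquad\Psi(0)=0.$$
The function $\Psi$ is Lipschitz. If a label $Y_1$ and an observation $W$ have joint density $p(y,w)$, then for bounded $h$,
$$\mathbb E\big[h(W)\,\psi(\mathbb E[\xi(Y_1)\mid W])\big]=\int h(w)\,\Psi(p(\cdot,w))\,dw.\tag{5}$$
The left side is therefore Lipschitz in the joint law, with respect to total variation.

Let $\Lambda_y=\int(1+\langle\xi(y),x\rangle)\,d\rho$. By (5),
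$$\mathrm{BP}_{a,b}(\nu)(\psi)=\sum_{j\ge0}\frac1{j!}\int\Psi\Big(\big(\mu_y(m)e^{-\Lambda_y}\textstyle\prod_{i\le j}(1+\langle\xi(y),x_i\rangle)\big)_y\Big)\,\nu_X(dm)\,\rho^{\otimes j}(dx).$$
The $j$-th term is bounded by $\|\psi\|_\infty(2a+2b)^j/j!$. So BP is jointly continuous in $(a,b,\nu)$, and $\mathrm{Fix}_d$ is compact.

If $\nu\in\mathcal P$ and $a+b=d$, then $\Lambda_y=d$ for all $y$. With probability $e^{-d}$, independently of the label and the attribute, the process is empty. Hence $\mathrm{BP}_{a,b}(\nu)\ge e^{-d}\nu_X$.

### C.2 A Model with Both Kinds of Edges

On the same labels, observe $X$ and two conditionally independent graphs: $G^+$ with degree parameter $a$, and $G^-$ with degree parameter $b$. Let
$$H(a,b)=H(Y\mid X,G^+,G^-),$$
so that $\Delta_n=H(d,0)-H(0,d)$.

We also reveal a few labels. Let $\ell=\lceil\sqrt n\rceil$. Independently of everything else, choose a size uniformly from $\{0,\dots,\ell-1\}$ and then a uniform node set $S$ of that size. Define
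$$D=(X,G^+,G^-,S,Y_S),\qquad\tilde H(a,b)=H(Y\mid D),$$
$$m_u=\mathbb E[\xi(Y_u)\mid D],\qquad\nu_n=\frac1n\sum_u\delta_{m_u}.$$
Then $|H-\tilde H|\le\ell\log K$.

Let $D^\circ$ consist of the attributes and edges among nodes $2,\dots,n$. Put $D'=(D^\circ,S,Y_{S\setminus\{1\}})$ and $m'_u=\mathbb E[\xi(Y_u)\mid D']$. Let $A_1$ collect the $2(n-1)$ edge indicators at node 1, and let $V=(Y_1,X_1,A_1)$.

**Lemma C.1.** *For every $u\ge2$ and every $\sigma$-field with $\sigma(D')\subseteq\mathcal G\subseteq\sigma(D',V)$,*
$$\mathbb E\big\|\mathbb E[\xi(Y_u)\mid\mathcal G]-m'_u\big\|^2\le Cn^{-1/2}.$$

*Proof.* Put $i_j=I(Y_{j+2};V\mid D^\circ,Y_2,\dots,Y_{j+1})$ for $0\le j\le n-2$. The pair $(Y_1,X_1)$ is independent of $(D^\circ,Y_2,\dots,Y_n)$. The chain rule and (4) therefore give
$$\sum_ji_j=I(Y_2,\dots,Y_n;A_1\mid D^\circ,Y_1,X_1)\le2(a+b).$$
Condition on $S$. If $u\in S$, then $V$ gives no further information about $Y_u$. Otherwise, by exchangeability, it gives information $i_j$ with $j=|S\setminus\{1\}|$. Each value of $j$ has probability at most $2/\ell$, so $I(Y_u;V\mid D')\le4(a+b)/\ell$.

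Inequality (2) proves the claim for $\mathcal G=\sigma(D',V)$. Jensen's inequality extends it to the smaller $\sigma$-fields. ∎

**Lemma C.2.** *Uniformly for bounded $a,b$, wherever the differentiated parameter is positive,*
$$\frac2n\partial_a\tilde H=\mathbb EJ_+(\nu_n)-J_+(\nu_*)+o(1),\qquad\frac2n\partial_b\tilde H=\mathbb EJ_-(\nu_n)-J_-(\nu_*)+o(1).$$
*The same formulas hold for $H$, with $\mathbb EJ_\pm(\nu_n)$ replaced by $\mathbb Ef(\pm\lambda\,\mathbb E[\chi_{12}\mid X,G^+,G^-])$.*

*Proof.* Give each edge indicator $A$ its own rate $r$, and let $U$ be all the other data. The entropy equals $H(Y\mid U)-I(Y;A\mid U)$, and the law of $(Y,U)$ does not depend on $r$. By (4), the partial derivative in $r$ is
$$\mathbb Ef\big(\pm\lambda\,\mathbb E[\chi_{uv}\mid U]\big)-J_\pm(\nu_*)+O(r).$$
The partial derivatives are bounded, and are continuous for positive rates by dominated convergence. So the chain rule applies.

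By (2) and (4), adding $A$ to the conditioning changes $\mathbb E[\chi_{uv}\mid U]$ by $O(n^{-1/2})$ in $L^2$. The function $f$ is uniformly continuous. Summing over the $\binom n2$ pairs, with $r=a/n$ or $r=b/n$, proves the formulas for $H$. It also proves the formulas for $\tilde H$ with $\mathbb Ef(\pm\lambda\,\mathbb E[\chi_{12}\mid D])$ in place of $\mathbb EJ_\pm(\nu_n)$.

Now apply Lemma C.1 to $\sigma(D)$ and to $\sigma(D,Y_1)$. In $L^2$,
$$\mathbb E[\chi_{12}\mid D]=\mathbb E\big[\langle\xi(Y_1),\mathbb E[\xi(Y_2)\mid D,Y_1]\rangle\mid D\big]=\langle m_1,m_2\rangle+o(1).$$
Finally, exchangeability gives $\mathbb Ef(\pm\lambda\langle m_1,m_2\rangle)=\mathbb EJ_\pm(\nu_n)+O(1/n)$. ∎

**Lemma C.3.** *For fixed $(a,b)$, every subsequential limit in distribution of the random measure $\nu_n$ belongs to $\mathrm{Fix}(a,b)$ almost surely.*

*Proof.* The mean of $\nu_n$ is $\mathbb E[\frac1n\sum_u\xi(Y_u)\mid D]$, which tends to zero in $L^2$. So every limit belongs to $\mathcal P$.

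Given $(D',Y_1,X_1)$, expose the indicators in $A_1$ one at a time. Given the information $\mathcal G$ available so far, the homophilic edge $1u$ is present with probability
$$\frac an\big(1+\lambda\langle\xi(Y_1),\mathbb E[\xi(Y_u)\mid\mathcal G]\rangle\big).$$
The heterophilic edge has the same formula with $b$ and $-\lambda$.

Couple these indicators, step by step, with conditionally independent indicators that use $m'_u$ in place of $\mathbb E[\xi(Y_u)\mid\mathcal G]$. By Lemma C.1, the first disagreement occurs at a given step with probability $O(n^{-5/4})$. The total variation error is thus $O(n^{-1/4})$. At a further cost of $O(1/n)$, replace the independent indicators by Poisson variables, and the denominator $n$ by $n-1$.

Let $\nu'_n=\frac1{n-1}\sum_{u\ge2}\delta_{m'_u}$. Mark each homophilic edge $1u$ by $\lambda m'_u$, and each heterophilic edge by $-\lambda m'_u$. In the modified model, given $D'$, the marks and $X_1$ are sufficient for $Y_1$. They form exactly the experiment that defines $\mathrm{BP}_{a,b}(\nu'_n)$.

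In the original model, $m_1=\mathbb E[\xi(Y_1)\mid D',X_1,A_1]$ unless $1\in S$, an event of probability $o(1)$. So (5) gives, for continuous $h$ and Lipschitz $\psi$,
$$\mathbb E[h(\nu'_n)\psi(m_1)]=\mathbb E\big[h(\nu'_n)\,\mathrm{BP}_{a,b}(\nu'_n)(\psi)\big]+o(1).$$
By Lemma C.1, the Wasserstein distance between $\nu'_n$ and $\nu_n$ tends to zero in probability. We may therefore replace $\nu'_n$ by $\nu_n$. By exchangeability, $\mathbb E[h(\nu_n)\psi(m_1)]=\mathbb E[h(\nu_n)\nu_n(\psi)]$.

Taking $h(\nu)=\nu(\psi)-\mathrm{BP}_{a,b}(\nu)(\psi)$ yields $\mathbb E\,h(\nu_n)^2\to0$. Apply this to a countable dense family of functions $\psi$. ∎

**Proof of Lemma 1.** Subsequential limits exist by compactness, so $\mathrm{Fix}_d$ is nonempty. Its compactness and the bound $\nu\ge e^{-d}\nu_X$ were shown in C.1. Integrating Lemma C.2 along $(a,b)=(d(1-t),dt)$ gives
$$\frac{2\Delta_n}{dn}=\int_0^1\mathbb E\,\gamma(\nu_n)\,dt+o(1).$$
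The integrand is bounded. By Lemma C.3, its limit points at each $t$ lie between the minimum and the maximum of $\gamma$ on $\mathrm{Fix}_d$. Fatou's lemma completes the proof. ∎

## D Proof of Theorem 1

If $\gamma$ has one sign on $\mathcal P$, then Lemma 1 gives the corresponding inequality for $\Delta_n$.

Conversely, each $\nu\in\mathrm{Fix}_d$ is within total variation $1-e^{-d}$ of $\nu_X$. Hence
$$\text{every limit point of }2\Delta_n/(dn)\text{ equals }\gamma(\nu_X)+O(d).\tag{6}$$
Every element of $\mathcal P$ occurs as $\nu_X$. Letting $d\to0$ shows that the sign condition on $\gamma$ is necessary. This proves I, and reduces II to deciding when $\gamma\le0$ on $\mathcal P$.

By (1), $\max_{\mathcal P}\gamma=\gamma(\delta_0)=\Gamma(\nu_*)$. This is zero exactly when $\nu_*$ is symmetric. The reflection $m\mapsto-m$ sends $\mu$ to $2\pi-\mu$. Symmetry of $\nu_*$ therefore requires $2\pi_y\ge1$ for every $y$, which forces $\pi=(\frac12,\frac12)$. For this $\pi$, the law $\nu_*$ is indeed symmetric. ∎

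## E Proof of Theorem 2

For two classes, $R=(1-\alpha)/\alpha$ and $\Sigma$ is a segment. Identify it isometrically with $[-R^{-1/2},R^{1/2}]$, and put $z=\sqrt R\,m\in[-1,R]$. By (1),
$$\gamma(\nu)=\sum_{k=3,5,\dots}w_kR^{-k}(M_k^2-N_k^2),\qquad N_k=\int z^kd\nu,\quad M_k=\frac{R^k-R}{R+1}=s_k(R)-1.$$

**Case I, asymmetric attributes.** Here $R=1$ and $\gamma=-\Gamma$. By Proposition 1, Lemma 1 and compactness, it suffices to show that no $\nu\in\mathrm{Fix}_d$ is symmetric.

For $0<s<1$ put $Z_\nu(s)=\int(1+z)^s(1-z)^{1-s}d\nu$. This is the Hellinger integral $\int(dP_1)^s(dP_{-1})^{1-s}$ of any experiment with posterior law $\nu$. It is multiplicative over conditionally independent observations. A fixed point therefore satisfies
$$Z_\nu(s)=Z_{\nu_X}(s)\exp\Big(\int(1+x)^s(1-x)^{1-s}\rho(dx)-d\Big).$$
If $\nu$ is symmetric, then so is $\rho$, and hence $Z_{\nu_X}(s)=Z_{\nu_X}(1-s)$ for all $s$. Now
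$$Z_{\nu_X}(s)=\int_{(-1,1)}e^{(2s-1)\operatorname{artanh}z}\sqrt{1-z^2}\,\nu_X(dz).$$
Uniqueness of Laplace transforms shows that $\nu_X$ is symmetric on $(-1,1)$. Since its mean is zero, its masses at $\pm1$ also agree. This contradicts the asymmetry of the attributes.

**Case I, mirror-symmetric attributes.** First let $\lambda<1$ and $\nu_X\ne\delta_0$. We use the following case of the theorem of Yu and Polyanskiy [10]: *for two equal classes, $0<\lambda<1$ and a symmetric $\nu_X\ne\delta_0$, the map $\mathrm{BP}_{d,0}$ has exactly one symmetric fixed point.*

The map $\mathrm{BP}_{a,b}$ preserves the convex order on $\mathcal P$. Indeed, a martingale coupling turns the marks of the larger law into those of the smaller law through a kernel that does not depend on the label. The iterates from $\delta_0$ and from $\nu_*$ therefore converge to fixed points that bound every fixed point from below and from above.

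All these iterates are symmetric, and $\mathrm{BP}_{a,b}=\mathrm{BP}_{a+b,0}$ on symmetric laws. So the two limits coincide by [10]. Every element of $\mathrm{Fix}_d$ is thus symmetric, and Lemma 1 gives $\Delta_n=o(n)$.

In the remaining cases, add to each attribute the true label with probability $\varepsilon$, and replace $\lambda$ by $(1-\varepsilon)\lambda$. The first change preserves mirror symmetry and alters each entropy by at most $\varepsilon n\log2$. By (4), applied to one pair at a time, the second change alters each entropy by $n\cdot o_\varepsilon(1)$. Let $\varepsilon\to0$.

**Case II.** Here $1<R<2$, so $M_3=R(R-1)>0$ and $\gamma(\delta_0)>0$. Let $\nu$ give mass $1/3$ to $z=R$ and mass $2/3$ to $z=-R/2$. Then $\nu\in\mathcal P$, and
$$N_3-M_3=\frac{R^3}4-R(R-1)=\frac{R(R-2)^2}4>0.$$
Hence $\gamma(\nu)=\frac{\lambda^3}{3R^3}(M_3^2-N_3^2)+O(\lambda^5)<0$ for small $\lambda$. Apply (6) with $\nu_X=\delta_0$ and with $\nu_X=\nu$.

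**Case III.** Here $R\ge2$. Any $\nu\in\mathcal P$ other than $\nu_*$ gives positive mass to $-1<z<R$. Integrating Lemma A.1(i) gives $N_k<s_k(R)-1=M_k$. Also $N_k\ge-1$, while $M_k\ge k-1\ge2$. Hence $|N_k|<M_k$ for every odd $k\ge3$, and $\gamma(\nu)>0$.

If the attributes are not perfect, the bound $\nu\ge e^{-d}\nu_X$ excludes $\nu_*$ from $\mathrm{Fix}_d$. So $\min_{\mathrm{Fix}_d}\gamma>0$, and Lemma 1 applies. ∎

## F Proof of Theorem 3

Change $G^+$ into $G^-$ one pair at a time. At the step for $uv$, let $U$ consist of $X$ and all the other current indicators. Put $c=\mathbb E[\chi_{uv}\mid U]$ and $r=d/n$. By (3) and (4), this step lowers the conditional entropy of $Y$ by
$$r\sum_{k=3,5,\dots}\Big[1-\Big(\frac r{1-r}\Big)^{k-1}\Big]w_k\big(\mathbb E\chi_{uv}^k-\mathbb Ec^k\big).\tag{7}$$
Since every $\pi_y\le1/3$, the variable $\chi_{uv}$ takes values in $\{-1\}\cup[2,\infty)$. Lemma A.1(ii), applied conditionally on $U$, shows that every term of (7) is nonnegative. Summing over the pairs gives $\Delta_n\ge0$.

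For any $\pi$, the absolute value of (7) is at most $2r(\lambda R)^3$. This gives the bound on $|\Delta_n|$ stated in Section 4.

For strictness, let $\nu\in\mathcal P\setminus\{\nu_*\}$. Since $\int\mu\,d\nu=\pi$,
$$\gamma(\nu)=\sum_{k=3,5,\dots}w_k\iint\Big[\mathbb E_{\mu\otimes\mu'}\chi^k-\big(\mathbb E_{\mu\otimes\mu'}\chi\big)^k\Big]d\nu\,d\nu .$$
Each integrand is continuous and nonnegative. The support of $\nu$ contains some $\mu$ that is not a point mass. At $(\mu,\mu)$ the two labels agree with probability $\sum_y\mu_y^2\in(0,1)$, so the integrand is positive there by Lemma A.1(ii). Thus $\gamma(\nu)>0$, and we conclude as in Case III of Theorem 2. ∎

## G Proof of Theorem 4

Throughout this section there are no attributes. Write $Q(\nu)=\int\|m\|^2d\nu$. The main step is to show that, below the KS bound, every informative fixed point is uniformly skewed.

**Lemma G.1.** *Let $0<d_1<\lambda^{-2}$. There is $\kappa>0$ such that $\Gamma(\nu)\ge\kappa$ whenever $a+b\le d_1$ and $\nu\in\mathrm{Fix}(a,b)\setminus\{\delta_0\}$. For sufficiently small $a+b$, the only fixed point is $\delta_0$.*

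*Proof.* Put $d=a+b$ and $Q=Q(\nu)$.

**Step 1: informative fixed points stay away from $\delta_0$.** Let $\mathbb E_0$ refer to a Poisson process $\{x_i\}$ of intensity $\rho$. Since $\rho$ has mean zero, the likelihood ratio of label $y$ against this process is $L_y=\prod_i(1+z_y(x_i))$, where $z_y(x)=\langle\xi(y),x\rangle$. Put
$$\bar L=\sum_y\pi_yL_y,\qquad v=\sum_y\pi_y(L_y-\bar L)^2.$$
The posterior mean has squared norm $v/\bar L^2\le R$. Thus $Q(\mathrm{BP}_{a,b}(\nu))=\mathbb E_0[v/\bar L]$, with $0/0=0$. The identity $1/t=2-t+(t-1)^2/t$ gives
$$v/\bar L\le P(L):=v(2-\bar L)+R\,\bar L(\bar L-1)^2 .$$
Here $P$ is a cubic polynomial with $P(\mathbf 1)=0$.

For a monomial $M$ of degree at most three and coefficient one,
$$\mathbb E_0M(L)=\exp\int\big(M(\mathbf 1+z(x))-1\big)\rho(dx).$$
The exponent is $O(dQ)$, because $|z_y|\le1$ and the linear terms integrate to zero. Expanding the exponentials gives
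$$\mathbb E_0P(L)=\int P(\mathbf 1+z(x))\,\rho(dx)+O(d^2Q^2).$$
Since $\sum_y\pi_yz_y(x)=0$, we have $P(\mathbf 1+z(x))=\|x\|^2$. The integral therefore equals $d\lambda^2Q$. A fixed point with $Q>0$ must satisfy
$$1\le d\lambda^2+Cd^2Q .$$
This is impossible for small $d$, since $Q\le R$. For $d\le d_1$ it forces $Q\ge\eta:=(1-d_1\lambda^2)/(Cd_1^2)$.

**Step 2: informative fixed points are not symmetric.** Suppose $\nu\ne\delta_0$ is a symmetric fixed point. Group the classes into blocks, placing $y$ and $y'$ together when $\langle\xi(y)-\xi(y'),m\rangle=0$ for $\nu$-almost every $m$. There are at least two blocks, because $\nu\ne\delta_0$.

The number of Poisson points is unbounded and independent of the label. Given this number and the label, the points are i.i.d., with different laws for different blocks. By consistency of the posterior, for every block $B$ and every $\varepsilon>0$, the law $\mathrm{BP}_{a,b}(\nu)=\nu$ gives positive mass to $\{\mu(B)>1-\varepsilon\}$.

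Symmetry requires $2\pi-\mu\ge0$ almost surely. So $\pi(B)\ge1/2$ for every block, and there are exactly two blocks, each of mass $1/2$. On them, $\langle\xi(y),m\rangle$ takes the values $T$ and $-T$, where $T\in[-1,1]$ is symmetric and $\mathbb ET^2=Q$. The recursion is now that of two equal classes.

Consider two conditionally independent observations of a uniform sign. Suppose their posterior means have symmetric laws, and draw $T_1,T_2$ independently from these laws. The combined posterior mean is again symmetric, and its second moment is
$$\mathbb E\frac{(T_1+T_2)^2}{1+T_1T_2}=\mathbb E\frac{T_1^2+T_2^2-2T_1^2T_2^2}{1-T_1^2T_2^2}\le\mathbb ET_1^2+\mathbb ET_2^2 .$$
The equality averages over the sign of $T_2$. Undefined ratios are read as 0 on the left and as 1 in the middle.

Each Poisson point has second moment $\lambda^2Q$. Induction on the number of points gives $Q\le d\lambda^2Q<Q$, a contradiction.

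**Step 3: compactness.** The triples $(a,b,\nu)$ with $a+b\le d_1$, $\nu\in\mathrm{Fix}(a,b)$ and $Q(\nu)\ge\eta$ form a compact set. By Step 2 and Proposition 1, the continuous function $\Gamma$ is positive on it. It is therefore bounded below there by some $\kappa>0$. ∎

**Proof of Theorem 4.** Define
$$\Phi_n(a,b)=\frac2n\big(H(a,b)-H(0,0)\big)+aJ_+(\nu_*)+bJ_-(\nu_*).$$
The formulas for $H$ in Lemma C.2, together with $x^2/3\le f(x)\le x^2$, give
$$\frac{\lambda^2}3\int_0^dO_n^+(a)\,da-o(1)\le\Phi_n(d,0)\le\lambda^2\int_0^dO_n^+(a)\,da+o(1).$$
Deleting edges independently lowers the degree parameter, so $O_n^+$ is nondecreasing by Jensen's inequality. Consequently,
$$d<d_*^+\ \Longrightarrow\ \Phi_n(d,0)\le o(1)\ \Longrightarrow\ d\le d_*^+ .\tag{8}$$
The same implications hold for $\Phi_n(0,d)$ and $d_*^-$.

Suppose $\kappa\ge0$ and $d>0$ satisfy
$$J_-\ge(1+\kappa)J_+\quad\text{on }\mathrm{Fix}(a,b)\text{ whenever }a+b\le(1+\kappa)d.\tag{9}$$
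Replacing $H$ by $\tilde H$ changes $\Phi_n$ by $o(1)$. Integrate Lemma C.2 along $(a,b)=((1+\kappa)d(1-t),\,dt)$. Lemma C.3 and Fatou's lemma give
$$\Phi_n(0,d)-\Phi_n((1+\kappa)d,0)=d\int_0^1\mathbb E\big[J_-(\nu_n)-(1+\kappa)J_+(\nu_n)\big]dt+o(1)\ge-o(1).$$
By (8), under condition (9),
$$d<d_*^-\ \Longrightarrow\ (1+\kappa)d\le d_*^+ .\tag{10}$$
Condition (9) always holds with $\kappa=0$, because $\Gamma\ge0$. Hence $d_*^-\le d_*^+$.

Now assume $d_*^-<\lambda^{-2}$. We first check that $d_*^->0$. For small $d$, Lemma G.1 gives $\mathrm{Fix}(0,b)=\{\delta_0\}$ for all $b\le d$. Lemmas C.2 and C.3 then give $\Phi_n(0,d)\to0$, so $d\le d_*^-$.

Choose $d_1\in(d_*^-,\lambda^{-2})$. Take $\kappa>0$ from Lemma G.1, and decrease it so that $(1+\kappa)d_*^-\le d_1$. Since $J_+\le1$, every fixed point $\nu\ne\delta_0$ with $a+b\le d_1$ satisfies
$$J_-(\nu)-J_+(\nu)=\Gamma(\nu)\ge\kappa\ge\kappa J_+(\nu).$$
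At $\delta_0$, both $J_+$ and $J_-$ vanish. So (9) holds for every $d<d_*^-$, and (10) gives
$$d_*^+\ge(1+\kappa)d_*^->d_*^- .\qquad∎$$
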